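# ON THE OPTIMAL SPEEDUP OF AVERAGE-PRESERVING RANDOM RESHUFFLING OVER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of $n$ agents, each holding $m$ samples, minimizes an $L$-smooth average loss by random reshuffling (RR). In the decentralized methods D-RR and GT-RR, the average iterate moves along the average sampled gradient. We prove lower bounds for every method that has this property and does not look ahead in its permutations, with no limit on memory, message size or nonlinearity. The speedup over a single agent is at most of order $\nu$, the harmonic mean of the sizes of the neighborhoods that information can reach during an epoch. After sufficiently many epochs $T$, the worst-case squared error on strongly convex problems is $\Omega(1/(m\nu T^2))$, for all preset epoch-wise step-sizes up to $1/L$. On general smooth problems, the worst-case squared gradient norm is $\Omega((m\nu T^2)^{-1/3})$, for all constant step-sizes up to $1/L$. Under bounded variance, a new method attains both rates on vertex-transitive graphs and on grids. Within this class, and with evenly spaced communication rounds, at most one per step, linear speedup takes $\Theta(n\log n)$ rounds per epoch on a ring and $\Theta(n)$ on a grid.

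***Index Terms*—** distributed optimization, random reshuffling, lower bounds, network independence

## 1. INTRODUCTION

We study $n$ agents, placed at the nodes of a graph, that jointly solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\triangleq\frac1m\sum_{j=1}^m f_{i,j}(x).\tag{1}$$

Agent $i$ holds the $m$ sample losses $f_{i,j}$. Under *random reshuffling* (RR), it visits them in a fresh random order in each of $T$ epochs. A single agent then reaches squared error $\tilde{\mathcal O}(1/(mT^2))$ on strongly convex problems, and squared gradient norm $\mathcal O((mT^2)^{-1/3})$ on nonconvex ones [1].

The methods D-RR [2], GT-RR and ED-RR [3] carry these rates over to networks. Sharma, Li and Joshi [4] sharpened the analyses of the first two, in effect replacing $m$ by $m\min\{n,m\}$. Their bounds contain powers of the inverse spectral gap $1/(1-\lambda)$. Their experiments suggest that the average iterate is insensitive to the topology, and that communicating only once every $C$ steps can be enough. They ask how to design RR methods whose asymptotic convergence does not depend on the network.

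Known lower bounds for RR each concern a fixed update rule, usually with a constant step-size; see the survey [5]. They cover a single agent [6, 7] and, in the work closest to ours, minibatch and local RR with a server [8]. They do not rule out a better communication scheme. Oracle lower bounds over networks [9] do allow arbitrary communication, but they also allow exact gradients and so do not capture the error of reshuffling. For decentralized SGD, quantities finer than the spectral gap are known to matter [10, 11], although these still depend on a chosen gossip matrix. This leaves two questions.

1. How far can the rates of [4] be improved by redesigning the communication?
2. When can such a redesign remove the dependence on the network?

We answer both for the methods that obey the averaging identity on which D-RR, GT-RR and ED-RR are built.

**Table 1:** Leading terms for large $T$. The bounds from [4] are for $C=1$. The bound from [8] is on the objective gap. The harmonic means $\nu$ and $\underline\nu$ are defined in (2) and coincide on vertex-transitive graphs.

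| Work | Strongly convex | Nonconvex |
|---|---|---|
| D-RR and GT-RR, respectively [4] | $\mathcal O\big(\frac1{(1-\lambda)mnT^2}+\frac1{(1-\lambda)^3m^2T^2}\big)$ | $\mathcal O\big((\frac{1/n+1/m}{(1-\lambda)mT^2})^{1/3}\big)$ |
| Local RR with a server, constant step [8] | $\Omega\big(\frac{1/n+C/m}{mT^2}\big)$ | – |
| Every admissible method (this work) | $\Omega\big(\frac1{m\nu T^2}\big)$ | $\Omega\big((m\nu T^2)^{-1/3}\big)$, constant step |
| Algorithm 1 (this work) | $\mathcal O\big(\frac1{m\underline\nu T^2}\big)$ | $\mathcal O\big((m\underline\nu T^2)^{-1/3}\big)$ |

### Contributions

We prove lower bounds that hold for a whole class of methods (Definition 1) on every connected graph. The hard problems have two or three variables, and all agents hold the same data. The bounds show that both rates of [4] are optimal in this class on bounded-degree expanders. On rings, no method in the class attains those rates with a network-independent constant.

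We also give a method whose leading terms involve no spectral gap. It is optimal in the class, up to constants, on the three topologies tested in [4]: the ring, the grid and the exponential graph.

The main tool in the lower bounds is a complex Riesz product, a device used by Halász [12] to bound the $L^1$ discrepancy of point sets. We choose one that stays bounded when conditioned on the information of any single agent. Turning the resulting fluctuations into bias through a piecewise quadratic loss follows [6, 7, 8, 13].

## 2. ALGORITHM AND THEORETICAL RESULTS

We first fix the setting and the class of methods, and then give the algorithm and the bounds.

### 2.1. Assumptions

**Assumption 1** (Network and Sampling)**.** The graph is undirected and connected. We have $m=CR\ge2$ for positive integers $C$ and $R$, and one communication round follows every $C$ gradient steps. All agents start from the same point $x_0$. In epoch $t$, agent $i$ uses a uniform permutation $(\pi^0_{i,t},\dots,\pi^{m-1}_{i,t})$ of $[m]$, independently across agents and epochs.

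There are thus $R$ rounds per epoch. The case $C<1$ of [4] is obtained by taking $C=1$ on a power of the graph. The number of rounds between steps $l<k$ is
$$r(l,k)\triangleq\lfloor k/C\rfloor-\lfloor l/C\rfloor .$$
Let $\mathcal B(i,r)$ be the set of agents within $r$ hops of $i$. Put $V(r)=\max_i|\mathcal B(i,r)|$ and $U(r)=\min_i|\mathcal B(i,r)|$, and define

$$\frac1\nu\triangleq\frac1m\sum_{s=1}^m\frac1{V(\lfloor s/C\rfloor)},\qquad \frac1{\underline\nu}\triangleq\frac1m\sum_{s=1}^m\frac1{U(\lfloor s/C\rfloor)}.\tag{2}$$

Then $1\le\underline\nu\le\nu\le n$.

**Assumption 2** (Smoothness and Variance)**.** Each $f_{i,j}$ is $L$-smooth and bounded below. For some $\sigma>0$ and all $x$,
$$\frac1{mn}\sum_{i,j}\|\nabla f_{i,j}(x)-\nabla f_i(x)\|^2\le\sigma^2 .$$

**Assumption 3** (Strong Convexity)**.** Each $f_{i,j}$ is $\mu$-strongly convex. We write $\kappa=L/\mu$ and denote the minimizer of $f$ by $x^*$.

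Let $x^k_{i,t}$ be the point at which agent $i$ evaluates its gradient at step $k$ of epoch $t$. Set $x^m_{i,t}=x^0_{i,t+1}$, and let a bar denote the average over agents.

**Definition 1.** A method with deterministic step-sizes $\alpha_t\ge0$ is *admissible* if it has two properties.

*(i) Average preservation.* For all $t$ and $0\le k<m$,
$$\bar x_t^{k+1}=\bar x_t^k-\frac{\alpha_t}n\sum_{i=1}^n\nabla f_{i,\pi^k_{i,t}}(x^k_{i,t}).\tag{3}$$

*(ii) Locality.* Number the steps consecutively across epochs. The iterate of agent $i$ at step $k$ depends on the permutations only through the indices drawn by agents $j$ at steps $l<k$ with $j\in\mathcal B(i,r(l,k))$. It may also depend on independent randomness, and in any way on the losses.

Identity (3) is relation (2) in both [2] and [3]. The class contains D-RR, GT-RR and ED-RR. It also contains any variant with local steps, or with time-varying, accelerated, compressed or event-triggered gossip, that keeps (3). Property (ii) holds for every message-passing method that makes no use of an index before its turn. Some restriction such as (3) is needed, because agents that wait for full gradients can converge linearly under Assumption 3.

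Algorithm 1 spreads each gradient evenly over all the agents it can have reached. It uses the matrices

$$(M_{k,l})_{ij}=\frac{\mathbb 1\{i\in\mathcal B(j,r(l,k))\}}{|\mathcal B(j,r(l,k))|},\qquad 0\le l<k<m.\tag{4}$$

We write $\eta_t=m\alpha_t$ and $\Delta=1+\lceil2\,\mathrm{diam}/R\rceil$, where $\mathrm{diam}$ is the diameter of the graph.

> **Algorithm 1** Ball-Averaged Random Reshuffling (BA-RR)
>
> **For** epoch $t=0,1,\dots$, each agent $i$ does the following in parallel.
>
> 1. Set $c_{i,t}=g_{i,t-\Delta}-\bar g_{t-\Delta}$ if $t\ge\Delta$, and $c_{i,t}=0$ otherwise.
> 2. Set $x^0_{i,t}=x_0-\sum_{s\le t-\Delta}\eta_s\bar g_s-\sum_{t-\Delta<s<t}\eta_s(g_{i,s}-c_{i,s})$, with sums over $s\ge0$.
> 3. **For** $k=0,\dots,m-1$:
>    - set $x^k_{i,t}=x^0_{i,t}-\alpha_t\sum_{l<k}\sum_j(M_{k,l})_{ij}\,d^l_{j,t}$;
>    - compute $d^k_{i,t}=\nabla f_{i,\pi^k_{i,t}}(x^k_{i,t})-c_{i,t}$;
>    - if $C$ divides $k+1$, forward to the neighbors all vectors $d^l_{j,t}$ not yet forwarded.
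> 4. Set $g_{i,t}=\frac1m\sum_k\nabla f_{i,\pi^k_{i,t}}(x^k_{i,t})$. Start computing $\bar g_t$ along a shortest-path tree.

Summing up the tree and broadcasting back takes at most $(\Delta-1)R$ rounds, so $\bar g_{t-\Delta}$ is available when needed. The columns of $M_{k,l}$ sum to one and $\sum_ic_{i,t}=0$. Hence (3) holds, including at the ends of epochs, and BA-RR is admissible.

The ingredients have precedents. Ball averages are a benchmark for gossip in [14], relaying is used in [15], delayed averages replace local gradients in [16], and $c_{i,t}$ is a delayed form of the correction in [17].

### 2.2. Convergence Results

Let $\zeta^2=\frac1n\sum_i\|\nabla f_i(x_0)\|^2$ and $\omega=\max_{k,l}\|M_{k,l}\|\in[1,\sqrt n]$. On vertex-transitive graphs, $\omega=1$. The constants hidden in the two theorems are absolute.

**Theorem 1** (Strongly Convex Case)**.** *Let Assumption 1 hold.*

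*(a) Let $m\ge4$ be even, $\kappa\ge4$ and $D>0$. There is a problem on $\mathbb R^2$ that satisfies Assumptions 2 and 3, has $\|x_0-x^*\|=D$, and has the following property. For every admissible method with all $\alpha_t\le1/L$, and every $T\ge\kappa/4$,*
$$\frac1n\sum_i\mathbb E\|x^0_{i,T}-x^*\|^2\ \ge\ \mathbb E\|\bar x^0_T-x^*\|^2\ \ge\ 2^{-40}\min\Big\{D^2,\ \frac{\kappa\sigma^2}{\mu^2m\nu T^2}\Big\}.$$

*(b) Let Assumptions 2 and 3 hold. With $\alpha_t=\frac{12}{m\mu(t+t_0)}$ and $t_0=1152\,\omega\Delta\kappa^{3/2}$, BA-RR satisfies, for all $T\ge1$,*
$$\frac1n\sum_i\mathbb E\|x^0_{i,T}-x^*\|^2=\mathcal O\Big(\frac{\kappa\sigma^2}{\mu^2m\underline\nu T^2}+\frac{\kappa t_0^4\,(\|x_0-x^*\|+\zeta/L)^2}{T^4}\Big).$$

**Remark 1.** Whenever $\nu\asymp\underline\nu$, the leading terms match in every parameter, including $\kappa$. This is the case for all the graphs below.

| Graph | Order of $1/\nu$, $C=1$ | Order of $1/\nu$, $C\ge2$ |
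|---|---|---|
| Ring | $\frac1n+\frac{\log m}m$ | $\frac1n+\frac{\log 2R}R$ |
| Square grid, bounded-degree expander | $\frac1n+\frac1m$ | $\frac1n+\frac1R$ |
| Exponential graph | $\frac1n+\frac1{m\log n}$ | $\frac1n+\frac1R$ |
| Complete graph | $\frac1n$ | $\frac1n+\frac1R$ |

The entries follow from (2). Balls have size $\min\{n,2r+1\}$ on a ring, and size of order $\min\{n,(r+1)^2\}$ on a grid. On an expander they grow geometrically until they contain $n/2$ agents. The exponential graph joins $i$ to $i\pm2^j$ modulo $n=2^b$. It has $V(1)\asymp b$, $V(2)\ge b^2/2$ and $V(r)\ge\min\{n,2^r\}$.

**Remark 2.** Linear speedup means $\nu\asymp n$. It holds exactly when $R=\Omega(n\log n)$ on a ring, and exactly when $R=\Omega(n)$ on a grid. Every connected graph has $U(r)\ge\min\{n,r+1\}$. Therefore, when $R\ge n\log n$, the leading term of BA-RR has the centralized order $1/(mnT^2)$ on *every* connected graph. This answers the design question of [4] in that range, and the ring shows that the range cannot be widened, beyond a constant factor, within the class.

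The problem in Theorem 1(a) is as follows. With $x=(u,v)$ and $\rho=\sqrt\kappa/2$, let

$$f_{i,j}(x)=Q(x)+(-1)^j\sigma u,\qquad Q(u,v)=\frac\mu2\big[u^2+v^2+(\rho u-v)_+^2+(-\rho u-v)_+^2\big].\tag{5}$$

Its key property is that no admissible method can keep the $u$-coordinates of the agents small.

**Lemma 2.1.** *Let Assumption 1 hold, with $m\ge4$ even and $\kappa\ge4$. Run an admissible method on (5), fix an epoch with step-size $\alpha$, and put $a_k=\frac1n\sum_i\mathbb E|u_i^k|$. For integers $k,\tau$ with $1\le\tau\le\min\{k,m-k\}$,*
$$a_k+\alpha L\sum_{l=k-\tau}^{k-1}a_l\ \ge\ \frac{\alpha\sigma}{44}\Big(\sum_{l=k-\tau}^{k-1}\frac1{V(r(l,k))}\Big)^{1/2}.\tag{6}$$

**Remark 3.** The bias of $\bar x$ is driven by the first moment $a_k$. A lower bound on the mean squared error would not suffice, since a method could concentrate that error on a few agents or on rare events.

We now turn to general smooth losses.

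**Theorem 2** (Nonconvex Case)**.** *Let Assumption 1 hold and let $F>0$.*

*(a) Let $m\ge4$ be even, put $\sigma_\nu=\sigma/\sqrt{m\nu}$, and let $T\ge\max\{LF/\sigma_\nu^2,\ 23\sigma_\nu/\sqrt{LF}\}$. There is a problem on $\mathbb R^3$ that satisfies Assumption 2 and $f(x_0)-\inf f\le F$, on which every admissible method with a constant step-size $\alpha\le1/L$ has*
$$\min_{t<T}\mathbb E\|\nabla f(\bar x^0_t)\|^2\ge2^{-40}\Big(\frac{L^2F^2\sigma^2}{m\nu T^2}\Big)^{1/3}.$$

*(b) Let Assumption 2 hold and $f(x_0)-\inf f\le F$. If $T\ge(12\omega\Delta)^3(LF+\zeta^2)\,m\underline\nu/\sigma^2$, then BA-RR with a suitable constant step-size satisfies*
$$\min_{t<T}\mathbb E\|\nabla f(\bar x^0_t)\|^2=\mathcal O\Big(\Big(\frac{L^2F^2\sigma^2}{m\underline\nu T^2}\Big)^{1/3}\Big).$$

**Remark 4.** It is suggested in [4, Remark 4] that the network factor in the nonconvex bound may be due only to the proof. For constant step-sizes up to $1/L$, it cannot be removed altogether. On a ring with $n=m$ and $C=1$, part (a) exceeds $(mnT^2)^{-1/3}+(mT)^{-2/3}$ by a factor of order $(\log n)^{1/3}$. This applies to GT-RR and to every other admissible method. By part (b), BA-RR loses no more than this factor on any connected graph.

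BA-RR sends long messages. They can be avoided by averaging at several scales, in the spirit of [18].

**Proposition 1.** *The matrices $M_{k,l}$ can be chosen so that Algorithm 1 can be run with at most $R+2$ vectors per edge per epoch, and so that Theorems 1(b) and 2(b) hold with $\omega=1$ and with $16(1/\underline\nu+1/m)$ in place of $1/\underline\nu$.*

This costs only a constant factor if $C\ge2$ or the degrees are bounded. For comparison, D-RR sends $2R$ vectors per edge per epoch.

## 3. PROOFS

### 3.1. Proof of Lemma 2.1

We condition on the internal randomness of the method throughout the lower-bound proofs. All random variables then take finitely many values.

The function $Q$ is continuously differentiable and piecewise quadratic. Its Hessians lie between $\mu I$ and $\mu\,\mathrm{diag}(1+2\rho^2,3)\preceq LI$. So (5) satisfies Assumptions 2 and 3, with $f=Q$ and $x^*=0$. Differentiating gives, at every point,

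$$|\partial_uQ|\le\mu(1+2\rho^2)|u|\le L|u|,\qquad \partial_vQ\le2\mu v-\mu\rho|u|.\tag{7}$$

*Step 1: innovations.* Let $\epsilon_{j,l}=\pm1$ be the sign drawn by agent $j$ at step $l$ of the epoch. Put
$$Z_{j,l}=\sum_{l'<l}\epsilon_{j,l'},\qquad \xi_{j,l}=\epsilon_{j,l}+\frac{Z_{j,l}}{m-l}.$$
Then $|\xi_{j,l}|\le2$. Given the earlier draws of agent $j$, the variable $\xi_{j,l}$ has mean zero and variance
$$\chi_{j,l}=1-\frac{Z_{j,l}^2}{(m-l)^2}\in[0,1].$$
Since $\mathbb EZ_{j,l}^2=l(m-l)/(m-1)$, we have $\mathbb E\chi_{j,l}\ge1/2$ for $l\le m-2$. The increments of $Z_{j,l}/(m-l)$ equal $\xi_{j,l}/(m-l-1)$, so

$$Z_{j,k}=\sum_{l<k}\frac{m-k}{m-l-1}\,\xi_{j,l}.\tag{8}$$

*Step 2: the test function.* Put $k_0=k-\tau$. For $k_0\le l<k$, let
$$V_l=V(r(l,k)),\qquad h=\sum_{l=k_0}^{k-1}\frac1{V_l},\qquad\theta_l=\frac1{5V_l\sqrt h}.$$
Then $\sum_l\theta_l=\sqrt h/5$ and $\sum_l\theta_l^2\le\sum_lV_l\theta_l^2=1/25$. With $\iota^2=-1$, define
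$$P_{j,l}=\prod_{k_0\le l'<l}(1+\iota\theta_{l'}\xi_{j,l'}),\qquad\Psi=\prod_{j=1}^nP_{j,k}.$$
The sequences $(P_{j,l})_l$ are independent martingales with mean one. In particular, $\mathbb E[Y\operatorname{Im}\Psi]=0$ for every real $Y$ determined by the draws before step $k_0$.

Let $\mathcal F_i$ be generated by the earlier epochs, all draws before step $k_0$, and the draws $(j,l)$ with $k_0\le l<k$ and $j\in\mathcal B(i,r(l,k))$. By locality, $x_i^l$ is $\mathcal F_i$-measurable for all $l\le k$.

Since $r(l,k)$ is nonincreasing in $l$, the field $\mathcal F_i$ reveals an initial segment of each permutation. Hence $\mathbb E[\Psi\mid\mathcal F_i]$ is the product of the revealed factors. At most $V_l$ of these belong to step $l$, and each has modulus at most $e^{2\theta_l^2}$. Therefore $|\mathbb E[\Psi\mid\mathcal F_i]|\le e^{2/25}<1.1$, and

$$|\mathbb E[Y\operatorname{Im}\Psi]|\le1.1\,\mathbb E|Y|\quad\text{for every real }\mathcal F_i\text{-measurable }Y.\tag{9}$$

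*Step 3: correlation with the noise.* For $l<k_0$, we have $\mathbb E[\xi_{j,l}\Psi]=0$. For $k_0\le l<k$, independence and the martingale property give
$$\mathbb E[\xi_{j,l}\Psi]=\iota\theta_l\,\mathbb E[\chi_{j,l}P_{j,l}].$$
Moreover,
$$\mathbb E|P_{j,l}-1|^2=\mathbb E|P_{j,l}|^2-1\le\prod_{l'}(1+\theta_{l'}^2)-1\le e^{1/25}-1<\tfrac1{16}.$$
Thus $\operatorname{Re}\mathbb E[\chi_{j,l}P_{j,l}]\ge\frac12-\frac14=\frac14$. For $l\ge k_0$, the coefficients in (8) are at least $1/2$, because $\tau\le m-k$. It follows that

$$\mathbb E[Z_{j,k}\operatorname{Im}\Psi]\ge\frac18\sum_l\theta_l=\frac{\sqrt h}{40}.\tag{10}$$

*Step 4: average preservation.* Summing (3) over the window gives
$$\frac{\alpha\sigma}n\sum_j(Z_{j,k}-Z_{j,k_0})=\bar u^{k_0}-\frac1n\sum_i\Big(u_i^k+\alpha\sum_{l=k_0}^{k-1}\partial_uQ(x_i^l)\Big).$$
Multiply by $\operatorname{Im}\Psi$ and take expectations. The terms $Z_{j,k_0}$ and $\bar u^{k_0}$ contribute zero. By (10), the left side is at least $\alpha\sigma\sqrt h/40$. By (7) and (9), the right side is at most $1.1\,(a_k+\alpha L\sum_{l=k_0}^{k-1}a_l)$. This proves (6). ∎

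### 3.2. Proofs of the Lower Bounds

Write $\bar v_t$ for the second coordinate of $\bar x_t^0$, and recall that $\sigma_\nu=\sigma/\sqrt{m\nu}$.

**Lemma 3.1.** *In the setting of Lemma 2.1, let $\alpha_t\le1/L$ and $\beta_t=(1-2\mu\alpha_t)^m$. Then*
$$\mathbb E\bar v_{t+1}\ge\beta_t\,\mathbb E\bar v_t+(1-\beta_t)\,2^{-17}\sqrt\kappa\,\sigma_\nu\min\{\eta_t,1/L\}.\tag{11}$$

*Proof.* The case $\alpha_t=0$ is immediate, so let $\alpha=\alpha_t>0$. By (3) and (7),

$$\mathbb E\bar v_{t+1}\ge\beta_t\,\mathbb E\bar v_t+\alpha\mu\rho\sum_{k=0}^{m-1}(1-2\alpha\mu)^{m-1-k}a_k.\tag{12}$$

Call $k$ *good* if $o=(m-1-k)\bmod C$ is at most $(C-1)/2$. We have $r(k-s,k)=\lfloor(s+o)/C\rfloor$. The sequence $p_s=1/V(\lfloor s/C\rfloor)$ is nonincreasing and equals one for $s<C$, so $m/\nu\ge C-1$. For good $k$, the sum on the right of (6) is therefore

$$\sum_{s=1}^\tau p_{s+o}\ge\frac\tau m\sum_{s=1}^mp_{s+o}\ge\frac\tau m\Big(\frac m\nu-o\Big)\ge\frac\tau{2\nu}.\tag{13}$$

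Choose
$$N=\min\Big\{m,\Big\lfloor\frac1{\alpha\mu}\Big\rfloor\Big\},\qquad\tau=\max\Big\{1,\Big\lfloor\min\Big\{\frac N8,\frac1{\alpha L}\Big\}\Big\rfloor\Big\}.$$
Since $\kappa\ge4$, we have $N\ge4$ and $N\ge\min\{m,1/(\alpha L)\}$. Thus $\alpha L\tau\le1$ and $\tau\ge\frac1{16}\min\{m,1/(\alpha L)\}$. The latter gives
$$\alpha\sqrt\tau\ge\frac{\min\{\eta_t,1/L\}}{4\sqrt m}.$$
With (13), the right side of (6) is then at least $2^{-8}\sigma_\nu\min\{\eta_t,1/L\}$ for good $k$.

At least half of the last $N$ steps of the epoch are good. So at least $N/2-2\tau+1\ge N/4$ good steps satisfy $m-N+\tau\le k\le m-\tau$. Sum (6) over these steps. Each $a_l$ receives total weight at most $1+\alpha L\tau\le2$, and hence
$$\sum_{k=m-N}^{m-1}a_k\ge2^{-11}N\sigma_\nu\min\{\eta_t,1/L\}.$$

The weights of these terms in (12) are at least $(1-2\alpha\mu)^N\ge4^{-2\alpha\mu N}\ge1/16$. Finally, $\alpha\mu N\ge(1-\beta_t)/2$. For $N=m$ this is Bernoulli's inequality, and otherwise $\alpha\mu N\ge3/4$. Substituting these bounds and $\rho=\sqrt\kappa/2$ in (12) proves (11). ∎

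*Proof of Theorem 1(a).* Take (5) with $x_0=(0,D)$. Unrolling (11) bounds $\mathbb E\bar v_T$ below by a convex combination of $D$ and the numbers $2^{-17}\sqrt\kappa\,\sigma_\nu\min\{\eta_t,1/L\}$, $t<T$. Epoch $t$ has weight at most $1-\beta_t\le2\mu\eta_t$. So the epochs with $\eta_t<1/(4\mu T)$ have total weight at most $1/2$. Since $1/(4\mu T)\le1/L$,
$$\mathbb E\bar v_T\ge\frac12\min\Big\{D,\ \frac{2^{-19}\sqrt\kappa\,\sigma_\nu}{\mu T}\Big\}.$$
Jensen's inequality completes the proof. ∎

*Proof of Theorem 2(a).* Put $\varepsilon=(LF\sigma_\nu/T)^{1/3}$. The condition on $T$ gives $LF/T\le\varepsilon^2\le LF/8$. Take (5) with $\mu=L/4$. Add to every loss the Huber function $\phi(w)$ of a third variable, defined by
$$\phi(0)=0,\qquad\phi'(w)=\max\{-\varepsilon,\min\{Lw,\varepsilon\}\}.$$
Start from $x_0=(0,0,F/\varepsilon)$. Then Assumption 2 holds and $f(x_0)-\inf f\le F$. Lemmas 2.1 and 3.1 still apply, since their proofs use only locality and the first two coordinates of (3). Fix $t<T$ and let $\eta=m\alpha$.

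Suppose that $\eta t\le F/(2\varepsilon^2)$. Since $|\phi'|\le\varepsilon$, (3) gives $\bar w_t^0\ge F/(2\varepsilon)\ge\varepsilon/L$. Hence $\|\nabla f(\bar x_t^0)\|\ge\varepsilon$.

Suppose instead that $\eta t>F/(2\varepsilon^2)$. Then $\mu\eta t\ge1$, so $(1-2\mu\alpha)^{mt}\le1/2$. Also $\min\{\eta,1/L\}\ge F/(2\varepsilon^2T)$. By (11),
$$\mathbb E\bar v_t\ge2^{-18}\frac{\sigma_\nu F}{\varepsilon^2T}=2^{-18}\frac\varepsilon L.$$
Strong convexity of $Q$ gives $\|\nabla f(\bar x_t^0)\|\ge\mu|\bar v_t|$.

In both cases, $\mathbb E\|\nabla f(\bar x_t^0)\|^2\ge2^{-40}\varepsilon^2$. ∎

### 3.3. Proofs of the Upper Bounds

We use only three facts about the deterministic matrices $M_{k,l}$. Their columns sum to one, their norms are at most $\omega$, and

$$\sum_{l<k}\sum_i(M_{k,l})_{ij}^2\le m/\underline\nu\quad\text{for all }j,k.\tag{14}$$

For (4), the inner sum equals $1/|\mathcal B(j,r(l,k))|$, and $r(l,k)\ge\lfloor(k-l)/C\rfloor$. So (14) holds.

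For a family $y=(y_i)$ of random vectors, put $[\![y]\!]=(\frac1n\sum_i\mathbb E\|y_i\|^2)^{1/2}$. Subtracting the average over agents does not increase this norm. Let $z_t=\bar x_t^0$, so that $z_{t+1}=z_t-\eta_t\bar g_t$. Define
$$\delta_t^2=\frac1m\sum_{k<m}[\![x_t^k-z_t]\!]^2,\qquad\gamma_t^2=\mathbb E\|\nabla f(z_t)\|^2,\qquad\varphi_t=\gamma_t+L\delta_t,\qquad S^2=\frac{2\sigma^2}{m\underline\nu}.$$
Terms with a negative epoch index are zero.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold. If $(\eta_t)$ is nonincreasing and $L\Delta\eta_0\le1$, then*
$$\max\{\delta_t,[\![x_t^0-z_t]\!]\}\le\eta_tS+2\omega\eta_0\sum_{t-2\Delta<s\le t}\varphi_s+\omega\eta_0\Delta\zeta\,\mathbb 1\{t<2\Delta\}.\tag{15}$$

*Proof.* Write $d^l_{j,t}=A_j^l+e^l_{j,t}+b_{j,t}$, where
$$\begin{aligned}A^l_j&=\nabla f_{j,\pi^l_{j,t}}(z_t)-\nabla f_j(z_t),\\ e^l_{j,t}&=\nabla f_{j,\pi^l_{j,t}}(x^l_{j,t})-\nabla f_{j,\pi^l_{j,t}}(z_t),\\ b_{j,t}&=\nabla f_j(z_t)-c_{j,t}.\end{aligned}$$
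Smoothness gives $\frac1m\sum_l[\![e_t^l]\!]\le L\delta_t$. Let $e_{j,t}=\frac1m\sum_le^l_{j,t}$. Since $\sum_lA_j^l=0$, we have $g_{j,t}=\nabla f_j(z_t)+e_{j,t}$. In particular, $\mathbb E\|\bar g_t\|^2\le\varphi_t^2$.

Condition on the earlier epochs. The $A_j^l$ then have mean zero and are independent across $j$. If $\sigma_j^2=\mathbb E\|A_j^l\|^2$, then $\mathbb E\langle A_j^l,A_j^{l'}\rangle=-\sigma_j^2/(m-1)$ for $l\ne l'$. Hence, for real weights $w_l$,
$$\mathbb E\Big\|\sum_lw_lA_j^l\Big\|^2\le2\sigma_j^2\sum_lw_l^2.$$
With (14) and Assumption 2, this gives $\alpha_t[\![\sum_{l<k}M_{k,l}A^l]\!]\le\eta_tS$.

Now use lines 2 and 3 of Algorithm 1, and the identity $g_{j,s}-c_{j,s}=b_{j,s}+e_{j,s}$. For every $k<m$,

$$[\![x_t^k-z_t]\!]\le\eta_tS+\omega\eta_0\sum_{t-\Delta<s\le t}\big([\![b_s]\!]+L\delta_s\big).\tag{16}$$

For $s\ge\Delta$, the family $b_{j,s}-\nabla f(z_s)$ is obtained by subtracting the average over agents from $\nabla f_j(z_s)-\nabla f_j(z_{s-\Delta})-e_{j,s-\Delta}$. For $s<\Delta$, we have $b_{j,s}=\nabla f_j(z_s)$. In both cases,
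$$[\![b_s]\!]\le\gamma_s+L\delta_{s-\Delta}+L\eta_0\sum_{s-\Delta\le s'<s}\varphi_{s'}+\zeta\,\mathbb 1\{s<\Delta\}.$$
Substituting in (16) and using $L\Delta\eta_0\le1$ proves (15). ∎

The two per-epoch descent inequalities below are standard in the analysis of RR [1].

*Proof of Theorem 1(b).* Convexity and smoothness give, for every $x$,
$$\langle\nabla f_{i,j}(x),z_{t+1}-x^*\rangle\ge f_{i,j}(z_{t+1})-f_{i,j}(x^*)-\tfrac L2\|z_{t+1}-x\|^2.$$
Average this over the $mn$ gradients of epoch $t$. Use $f(z_{t+1})-f(x^*)\ge\frac\mu2\|z_{t+1}-x^*\|^2$ and $\|z_{t+1}-x\|^2\le2\|z_t-x\|^2+2\eta_t^2\|\bar g_t\|^2$. Insert the result in
$$\|z_t-x^*\|^2=\|z_{t+1}-x^*\|^2+2\eta_t\langle\bar g_t,z_{t+1}-x^*\rangle+\eta_t^2\|\bar g_t\|^2.$$
Since $2L\eta_t\le1$, the errors $E_t^2=\mathbb E\|z_t-x^*\|^2$ satisfy

$$(1+\mu\eta_t)E_{t+1}^2\le E_t^2+2L\eta_t\delta_t^2.\tag{17}$$

Define
$$\psi_t=\eta_tS+(E_0+\zeta/L)\frac{t_0^2}{(t+t_0)^2},\qquad\vartheta=2\omega\eta_0L=\frac1{48\Delta\sqrt\kappa}.$$
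As $(1+2\Delta/t_0)^2\le2$, we have $\psi_s\le2\psi_t$ for all $s\ge0$ with $s>t-2\Delta$. For the same reason, the first and last terms on the right of (15) sum to at most $\psi_t$.

We show by induction that $E_t\le4\sqrt\kappa\,\psi_t$ and that the left side of (15) is at most $2\psi_t$. The bound on $E_0$ is clear. Suppose that the first claim holds up to $t$ and the second up to $t-1$. Since $\gamma_s\le LE_s$, the right side of (15) is at most
$$\psi_t+24\vartheta\Delta\sqrt\kappa\,\psi_t+\vartheta\delta_t=\tfrac32\psi_t+\vartheta\delta_t.$$
As $\vartheta\le1/4$, the second claim holds at $t$. With $p=t+t_0\ge30$, (17) then gives
$$E_{t+1}^2\le16\kappa\psi_t^2\,\frac{p+6}{p+12}\le16\kappa\psi_t^2\Big(\frac p{p+1}\Big)^4\le16\kappa\psi_{t+1}^2.$$
This completes the induction. Finally,
$$\frac1n\sum_i\mathbb E\|x^0_{i,T}-x^*\|^2=E_T^2+[\![x_T^0-z_T]\!]^2\le20\kappa\psi_T^2,$$
which is the stated bound. ∎

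*Proof of Theorem 2(b).* Take $\eta=(F/(L^2S^2T))^{1/3}$. The condition on $T$ ensures that $12\omega\Delta L\eta\le1$ and $\sqrt2\,\omega\Delta^{3/2}\zeta\le S\sqrt T$. By smoothness and $L\eta\le1$,
$$f(z_{t+1})\le f(z_t)-\tfrac\eta2\|\nabla f(z_t)\|^2+\tfrac\eta2\|\bar g_t-\nabla f(z_t)\|^2.$$
Let $\|\gamma\|$ and $\|\delta\|$ be Euclidean norms over $t<T$. Taking expectations and summing gives $\|\gamma\|\le\sqrt{2F/\eta}+L\|\delta\|$. By (15) and the triangle inequality,
$$L\|\delta\|\le2L\eta S\sqrt T+\tfrac13\big(\|\gamma\|+L\|\delta\|\big).$$
Together these give $\|\gamma\|\le2\sqrt{2F/\eta}+6L\eta S\sqrt T$. Hence $\frac1T\sum_{t<T}\gamma_t^2\le80\,(LFS/T)^{2/3}$. ∎

*Proof of Proposition 1.* For each $q\ge1$, choose a maximal set of centers that are pairwise more than $2^q$ hops apart. Assign each agent to its nearest center, breaking ties by the index of the center. Each cluster has a spanning tree of depth at most $2^q$, and contains the ball of radius $2^{q-1}$ around its center. Let $\Pi_q$ average within the clusters, and let $\Pi_0=I$. Applying $\Pi_q$ takes at most $2^{q+1}$ rounds and two vectors per tree edge.

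Divide the epoch into consecutive level-$q$ blocks of $2^{q+1}C$ steps. During each block, the agents apply $\Pi_q$ to their sums of $d^l_{j,t}$ over the preceding block. A block is *finished* once the next full block has ended. Set $M_{k,l}=\Pi_q$, where $q$ is the largest level whose block containing $l$ is finished before step $k$. If there is no such level, take $q=0$.

A finished block of level $q+1$ is a union of finished blocks of level $q$. Each agent can therefore form $x^k_{i,t}$ from its own vectors and the block averages, with no other forwarding. Per epoch, each edge carries at most $\sum_{q\ge1}2R/2^{q+1}=R$ vectors for these averages, and two more for $\bar g_t$.

The matrices $\Pi_q$ have norm one and unit column sums. If $M_{k,l}=\Pi_q$, then the block of level $q+1$ containing $l$ is unfinished, so $k-l<2^{q+3}C$. Each column of $\Pi_q$ thus has squared norm at most $1/U(\lfloor(k-l)/(16C)\rfloor)$. Summing over $l$ gives (14) with $16(1+m/\underline\nu)$ on the right. The proofs above now apply unchanged. ∎

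## 4. CONCLUSION

For average-preserving RR methods without look-ahead, we determined the best possible large-epoch rates on graphs with $\nu\asymp\underline\nu$, under the step-size conditions of Theorems 1 and 2. The optimal speedup is a harmonic mean of neighborhood sizes. The spectral gap can be removed from the leading terms of [4], but the saturation of the speedup on bounded-degree graphs and a logarithmic loss on rings cannot.

Several questions remain open. The nonconvex lower bound covers only constant step-sizes. On irregular graphs, $\nu$ and $\underline\nu$ may differ, by a factor of at most $\mathcal O(\log 2R)$ when $C\ge2$. The transient times of BA-RR depend on the graph, and we have not optimized them.
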